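# A Short Proof that Certified Regression Reduces to Certified Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A few malicious training instances can move a regressor's prediction arbitrarily far. Hammoudeh and Lowd showed that median-based regressors can be certified against such attacks by reduction to voting-based binary classification, and they derived closed-form certificates for four such regressors. This work proves the reduction and all four certificates in about half a page. Our key insight is to inspect only the votes that a successful attack leaves behind. At least half of them exceed the threshold, and counting what they cost gives each bound in one line. No optimal attack has to be identified. The same count certifies ensembles trained on overlapping data, where it exposes and repairs an off-by-one error in the original unit-cost certificate.

## 1 Introduction

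A *poisoning attack* changes a model's predictions by tampering with its training set [BNL12]. A *certified defense* accompanies each prediction with a number of training set changes that provably cannot spoil it. For classification, the standard defenses take a majority vote [LF21; JLCG22; WLF22].

Hammoudeh and Lowd [HL23] carry these defenses over to regression by replacing the majority with the median. Their main result is a reduction to binary classification (their Lemma 6), together with the four certificates it supplies (their Theorems 7–10).¹ Its proof goes through three theories of median perturbation, one each for swaps, insertions/deletions, and weighted swaps. Each singles out an optimal attack and follows the median as that attack proceeds.

Our *key insight* is that neither the attack nor the median needs to be followed. Any successful attack ends with at least half of the votes above the threshold, and it must have paid for those that were not there before.

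We make three contributions.

1. We give a short, self-contained proof of the reduction and the four certificates, with the original bounds (Theorem 2).
2. We extend the argument to overlapping ensembles (Theorem 3), which covers the remaining two regressors of [HL23].
3. We show that the original unit-cost certificate for overlapping ensembles can be too large by one, and we correct it.

Complete proofs appear in the supplement. The main theorem needs only Section A.

¹ Numbering follows the arXiv version of [HL23].

## 2 Preliminaries

We first fix the notation, the adversary, and the regressors to be certified.

**Notation.** Let $[m]=\{1,\dots,m\}$. Sets of instances and sets of votes are multisets. The median $\operatorname{med}\mathcal V$ is the middle value of $\mathcal V$, or the midpoint of the two middle values when $|\mathcal V|$ is even. As in [HL23], $\operatorname{med}\emptyset=\infty$, and $\operatorname{sgn}a$ is $+1$ for $a>0$ and $-1$ otherwise.

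Fix a test input $x_{\rm te}$ and a threshold $\xi\in\mathbb R$. From training set $\mathcal S$, a regressor produces a finite multiset $\mathcal V$ of real *votes* and predicts $f(x_{\rm te})=\operatorname{med}\mathcal V$. A vote is *lower* if it is at most $\xi$ and *upper* otherwise. Write $L$ and $U$ for the numbers of lower and upper votes, and set
$$T=L+U,\qquad h=\lceil T/2\rceil .$$
Primes denote the same quantities after an attack.

**Threat Model.** A *modification* inserts one arbitrary instance into $\mathcal S$ or deletes one. The adversary knows everything about the learner. Nothing is assumed about the data distribution.

**Our Objective.** We seek a *certified robustness* $R$ such that $f(x_{\rm te})\le\xi$ still holds after any $R$ or fewer modifications.

### 2.1 The Regressors

- A **region-based** learner votes with the targets of the training instances in a fixed region around $x_{\rm te}$. One modification adds or removes at most one vote.

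- A **fixed-population** learner votes with the targets of a fixed, odd number $T$ of neighbors, and one modification replaces at most one vote. This property is also the premise of the proof in [HL23]. It holds for $k$-nearest neighbors with ties broken by a fixed order: an insertion can only eject the last neighbor, and a deletion can only admit the next in line. (Perform insertions first, so that no intermediate training set is too small.)

- A **partitioned ensemble** uses a fixed function of the instance to split $\mathcal S$ into an odd number $T$ of disjoint blocks. Vote $t$ is the prediction of an arbitrary deterministic submodel trained on block $t$. One modification touches one block, so it replaces at most one vote.

- A **weighted partitioned ensemble** also comes with nonnegative integers $r_1,\dots,r_T$ such that vote $t$ can be upper only after at least $r_t$ modifications to block $t$. A vote that is already upper necessarily has $r_t=0$.

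### 2.2 One-Sided vs. Two-Sided Guarantees

Negating the votes negates the median, so certificates for upper bounds also certify lower bounds. An interval is certified by the smaller of its two one-sided certificates. We therefore treat only the bound $f(x_{\rm te})\le\xi$.

## 3 Related Work

The ingredients of our proof are elementary and have precedents in three lines of work.

**Medians and Thresholds.** That the median commutes with thresholding is the classical *threshold decomposition* of median filters [FCG84]. Chiang et al. [Chi+20] use indicator functions in the same way to certify regression against test-time attacks. The number of changes needed to move a median is a standard quantity in differential privacy [NRS07; AD20]. Iverson et al. [IKMS26, Lemma B.1] give a short counting proof for unweighted swaps.

**Unit-Cost Voting Certificates.** Levine and Feizi [LF21] certify partitioned classifiers, and Jia et al. [JLCG22] certify nearest-neighbor classifiers. Both bound how far one modification can shift the vote counts. Parts (a) and (b) of our theorem use that idea. Wang et al. [WLF22] extend it to overlapping training sets.

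**Weighted Voting Certificates.** The closest work is [HL23], whose statements we reprove. Calzavara et al. [CCPP23] verify certain tree ensembles against test-time attacks by combining the cheapest attacks on a majority of the trees. Our weighted formula has the same shape. Mohgaonkar et al. [Moh+26] aggregate per-partition certificates against label flipping with an integer program that charges each submodel for its final vote. They treat many classes and solve the program through a knapsack reduction. We charge in the same way, but with two classes a single inequality suffices.

## 4 Warmup: Locating a Median by Counting

We need only one fact about medians. It holds for multisets of any size.

**Lemma 1.** *If $L>U$, then $\operatorname{med}\mathcal V\le\xi$. If $U>L$, then $\operatorname{med}\mathcal V>\xi$.*

*Proof sketch.* The side of $\xi$ that holds a strict majority also holds the middle of the sorted list. ∎

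Consequently, every successful attack ends with
$$U'\ge L'. \tag{1}$$

As an example, take $\mathcal V=\{1,2,4,7,9\}$ and $\xi=8$, so $L=4$ and $U=1$. Reaching (1) takes at least three insertions or deletions. If the number of votes is fixed, the attack must end with three upper votes, which takes two swaps. If the five votes have weights $5,2,3,4,0$, then any three of them cost at least $0+2+3=5$. The three certificates are thus $2$, $1$, and $4$.

## 5 Reducing Regression to Binary Vote Counting

The general argument is the same as in the example.

**Theorem 2 (Main theorem).** *Suppose $\operatorname{med}\mathcal V\le\xi$. The prediction remains at most $\xi$ after any $R$ or fewer modifications, where:*

*(a) for a region-based learner,*
$$R=2L-T-1;$$

*(b) for a fixed-population learner or a partitioned ensemble,*
$$R=L-h;$$

*(c) for a weighted partitioned ensemble with sorted weights $r_{(1)}\le\dots\le r_{(T)}$,*
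$$R=r_{(1)}+\dots+r_{(h)}-1 .$$
*Equivalently, $R+1$ is the sum of the $L-h+1$ smallest weights of the lower votes.*

*(d) (Reduction.) Replace each vote $\nu$ by $\operatorname{sgn}(\nu-\xi)$ and the threshold by $0$, keeping any weights. The new median is at most $0$, and each $R$ above is unchanged. Moreover, on every training set that yields an odd number of votes, the regressor predicts at most $\xi$ exactly when the majority binary vote is $-1$.*

Part (a) is Theorem 8 of [HL23]. Part (b) is their Theorems 7 and 9, part (c) is their Theorem 10, and part (d) contains their Lemma 6.

The last sentence of (d) does not depend on the threat model. With an odd number of votes, the regressor and the binary classifier are broken by exactly the same attacks. Any certificate for one is therefore a certificate for the other.

## 6 Extending the Count to Overlapping Training Data

Now split $\mathcal S$ into $m$ blocks, and train submodel $t$ on the blocks indexed by $B_t\subseteq[m]$. The number $T$ of submodels is still odd. Suppose vote $t$ can be upper only after at least $r_t$ modifications to these blocks in total. The *unit-cost* choice, which is always valid, is $r_t=1$ for lower votes and $r_t=0$ for upper votes.

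**Theorem 3.** *Let $C$ be the minimum of $\sum_j\omega_j$ over all $\omega\in\mathbb Z_{\ge0}^m$ such that*
$$\sum_{j\in B_t}\omega_j\ge r_t\quad\text{for at least } h \text{ indices } t .$$
*Then $R=C-1$ is a certified robustness.*

### 6.1 Weighted Costs

The $U$ upper votes satisfy the constraint for free, so it concerns $h-U=L-h+1$ lower votes. Capping each $\omega_j$ at $\max_t r_t$ does not change the minimum. Hence $C-1$ is exactly the value of the integer program in [HL23, Fig. 6] in its weighted setting, $\sigma=1$.

### 6.2 Unit Costs

For unit costs, that program sets $\sigma=0$. It then returns the least number $C_0$ of blocks that together reach at least $L-h$ lower submodels. This value is not always a valid certificate, because the same blocks may reach more submodels than that.

For a counterexample, take three blocks and three submodels, each trained on a different pair of blocks. Let each submodel predict its mean training target. Let all clean targets be $0$, and let $\xi=0$. Then $L-h=1$, so $C_0=1$. Yet inserting one instance with target $1$ makes two votes upper and moves the median above $\xi$.

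Since $C_0\le C$, the value $C_0-1$ is always valid, so the error is at most one. Using $\sigma=1$ for unit costs as well gives the certificate $C-1$ of Theorem 3.

## 7 Comparison with Earlier Proofs

| Result | Argument in [HL23] | Argument here |
|---|---|---|
| Insertions and deletions | A lemma interchanging the two operations, then a half-integer median index with parity cases (Lemmas 14, 4) | $L-U$ must fall to $0$ |
| Swaps | An optimal attack, then induction along it (Lemma 3) | $U$ must rise to $h$ |
| Weighted swaps | The swap lemma, a greedy attack, and a partial payment toward one more swap (Lemma 5) | $h$ final upper votes must be paid for |

**Takeaway #1:** *No attack needs to be shown optimal.* Inequality (1) holds for every successful attack. This removes the exchange arguments that a full justification of the greedy strategies would require.

**Takeaway #2:** *The gain lies in (a), in (c), and in proving everything together.* Part (b) alone is the familiar count of [LF21; IKMS26], and we claim no improvement on it. Quoting the unit-cost classifier theorems would not finish the job. They do not cover weights, and the bound of [JLCG22] for regions is about half of (a). Our proof uses no external result.

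## 8 Conclusions

The reduction from certified regression to certified classification, and the certificates built on it, follow from one observation: a successful attack leaves at least as many upper votes as lower ones. To certify another median-based regressor, it suffices to lower bound the cost of reaching that state. We have not revisited the hardness results or the experiments of [HL23].

---

# Supplemental Materials

## A Proof of the Main Theorem

### Proof of Lemma 1

If more than half of the sorted votes lie on one side of $\xi$, they include the middle vote, or both middle votes. The median then lies on that side too. ∎

### Proof of Theorem 2

Suppose $\rho$ modifications push the prediction above $\xi$. By Lemma 1, $U'\ge L'$. For (a)–(c) it suffices to show $\rho\ge R+1$.

**(a)** Each modification lowers $L-U$ by at most one, and $L'-U'\le0$. Hence
$$\rho\ \ge\ L-U\ =\ 2L-T .$$

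In (b) and (c) the number of votes stays at $T=2h-1$, so $U'\ge L'$ means $U'\ge h$.

**(b)** Each modification raises $U$ by at most one. Hence
$$\rho\ \ge\ h-U\ =\ L-h+1 .$$

**(c)** Let $\omega_t$ count the modifications to block $t$, and let $H$ index $h$ votes that are upper after the attack. The blocks are disjoint, so
$$\rho\ \ge\ \sum_{t\in H}\omega_t\ \ge\ \sum_{t\in H}r_t\ \ge\ r_{(1)}+\dots+r_{(h)} .$$
The $U<h$ initially upper votes have weight $0$. The last sum therefore equals the sum of the $h-U=L-h+1$ smallest weights of the lower votes.

**(d)** Taking signs keeps each vote on its side of the threshold. It thus preserves $L$, $U$, and the weights, which determine $R$. Lemma 1 gives $L\ge U$, so the median sign is $-1$ or $0$. Finally, an odd number of votes rules out $L=U$, and Lemma 1 then says that the median is at most $\xi$ exactly when the lower votes form the majority. ∎

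## B Proof for Overlapping Ensembles

### Proof of Theorem 3

Take a successful attack, and let $\omega_j$ count its modifications to block $j$. By Lemma 1, at least $h$ votes end up upper. Each such vote $t$ satisfies $\sum_{j\in B_t}\omega_j\ge r_t$. So $\omega$ is feasible, and the attack makes $\sum_j\omega_j\ge C$ modifications. ∎

## C On the Tightness of the Bounds

The proof of Theorem 2 uses only the way modifications act on votes. It therefore also applies to an adversary who edits the votes directly, which is the setting of Lemmas 3–5 of [HL23].² For that adversary, [HL23] also state that the swap bounds are tight and that the insertion/deletion bound is loose by at most one. Both facts follow from the second half of Lemma 1.

**Swaps.** Suppose lower vote $t$ can be made upper at cost $r_t$, with $r_t=1$ in the unweighted case. Doing so for the $L-h+1$ cheapest lower votes costs $R+1$. It leaves $U'=h>L'$, so the median exceeds $\xi$.

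**Insertions and deletions.** Inserting $R+2=L-U+1$ upper votes leaves $U'=L+1>L'$, so the median exceeds $\xi$.

² The statement of their Lemma 5 has $|\mathcal V|$ where its proof and their Theorem 10 use the number $L$ of lower votes. We follow the latter.
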